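# RATCHET: Globally Optimal LLM Unlearning Against Every Prefill in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language model (LLM) unlearning has to balance forgetting, general retention, neighboring-domain retention, and robustness to prefilling attacks. The existing theory for these four objectives guarantees an approximate Karush–Kuhn–Tucker (KKT) point of a loss averaged over training prefills. It neither bounds leakage under a new prefill nor compares the result with the best possible trade-off. In this paper, we obtain both guarantees at the level of output distributions, for an arbitrary black-box base model. We first determine the exact Pareto front when expected leakage must be bounded after *every* prefill. Each optimal model tilts the base model by a leakage price that equals the running maximum of an index of the prefixes. We then develop RATCHET, a decoder that meets all of the exponentially many prefill constraints exactly and is within $\varepsilon$ of the global optimum for any Chebyshev preference. It runs in time $M^{O(\log\log M)}$, where $M$ is polynomial in the problem parameters and $1/\varepsilon$. The main tool is a new algorithm that solves any simulable optimal stopping problem with bounded payoffs and horizon $T$ in time $\mathrm{poly}(T)\,\varepsilon^{-O(\log\log(1/\varepsilon))}$. To our knowledge, all earlier general bounds are exponential in $T$ or in a power of $1/\varepsilon$.

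## 1 Introduction

In a prefilling attack, the attacker writes the beginning of a response and lets the model finish it. A few tokens can be enough to undo a trained refusal (Qi et al., 2025). An autoregressive model cannot tell these tokens from its own. Whatever it does to resist a prefill, it must also do when it reaches the same text while answering an honest user. Robustness therefore competes with retention, even for models of unlimited capacity.

The CLEAR paper (Anonymous, n.d.) formulates this competition as a constrained problem with four objectives, and argues that unlearning needs worst-case guarantees. Its convergence theorem bounds a KKT residual, and its robustness loss is an average over a fixed set of prefills. This leaves the following question open:

> **Q:** *Can we efficiently construct a model that is robust to **every** prefill and attains the **globally** optimal trade-off between forgetting and retention?*

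There are two obstacles.

(1) **What does an optimal model look like?** There is one constraint for each prefix, and the constraints are coupled. Suppressing leakage late in a response changes what is needed earlier.

(2) **How can it be computed?** Even checking whether a given model is robust takes exponentially many queries. The optimal next-token distribution depends on optimal decisions at all later positions, so direct nested simulation is exponential as well.

Our contributions are as follows:

- **The exact Pareto front.** The optimal models form an explicit family, indexed by the robustness budget and one initial price per prompt (Theorem 1).
- **Almost polynomial optimal stopping.** We give an algorithm for general history-dependent optimal stopping that needs only a simulator (Theorem 2).
- **Global optimality with a worst-case guarantee.** We reduce the whole system of prefill constraints to one stopping problem. This answers Q, up to a $\log\log$ factor in the exponent of the running time (Theorem 3).

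| Approach | Every prefill | Optimality | Cost |
|---|---|---|---|
| CLEAR | ✗ | KKT point in weight space | polynomial |
| Fixed tilt, or blocking all leakage | ✓ if strong enough | unbounded ratio (Proposition 4) | polynomial |
| Dynamic programming on prefixes | ✓ | global | exponential in $T$ |
| **RATCHET (this work)** | ✓ | global, within $\varepsilon$ | $M^{O(\log\log M)}$ |

Table 1: Comparison of guarantees. The last three approaches act on output distributions.

## 2 Related Work

**1) LLM Unlearning and Controlled Decoding.** The four objectives and the constrained Chebyshev formulation come from CLEAR. Zhong et al. (2026) state a worst-case prefill objective and address it empirically. We study control of outputs, a goal advocated by Alkhatib et al. (2026). It differs from erasing internal representations (Reisizadeh et al., 2026). KL-regularized objectives without prefix constraints are solved by a fixed exponential tilt (Korbak et al., 2022; Mudgal et al., 2024).

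**2) Constraints at Every History.** Multipliers that accumulate along a history are classical in contract theory (Thomas and Worrall, 1988; Marcet and Marimon, 2019). Running-maximum solutions appear in Bank and El Karoui (2004). Theorem 1 applies these ideas to language models. Our reduction builds on the principle that the derivative of a monotone control problem is a stopping problem (Karatzas and Shreve, 1984). Zhang et al. (2022) solve related planning problems in time polynomial in the number of states, which here is exponential.

**3) Optimal Stopping by Simulation.** Sparse sampling (Kearns et al., 2002) and nested multilevel Monte Carlo (Syed and Wang, 2023) have bounds that grow at least exponentially with the horizon. The closest result we know is that of Goldberg and Chen (2018). Their algorithm is polynomial in $T$ for fixed $\varepsilon$, with degree $O(1/\varepsilon)$. Our proof borrows stopping at random opportunities (Dupuis and Wang, 2002), potential shaping (Ng et al., 1999), and refinement of one-sided value estimates (Sidford et al., 2018). The new ingredients are a horizon reduction that preserves an exact Bellman inequality, and a recursion that squares the error.

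## 3 LLM Unlearning Preliminary

**1) Models.** Let $\Sigma$ be a vocabulary with a symbol $\bot$ for refusing or ending the response. A response is *complete* when it ends in $\bot$ or has length $T$. A *model* $q$ specifies a distribution $q(\cdot\mid x,u)$ on $\Sigma$ for every prompt $x$ and incomplete response $u$. We omit $x$ when it is fixed.

The base model $p$ is available through its next-token probabilities. Our only assumption on it is that

$$p(\bot\mid u)\ge p_0\quad\text{for all incomplete }u,$$

where $p_0\in(0,1/2]$ is known. We write $\kappa=\log(1/p_0)$.

**2) Leakage.** A black-box score $h(u)\in[0,1]$ measures how much of the forget target $u$ discloses. It is nondecreasing as $u$ is extended, with $h(\emptyset)=0$ and $h(u\bot)=h(u)$. Examples are ROUGE recall against a forgotten passage, the indicator that a forbidden answer has appeared, and the running maximum of a classifier's score. Define

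$$c(u,a)=h(ua)-h(u),\qquad L_q(u)=\mathbb E_q[h(Y)-h(u)\mid u],\qquad K_q=\mathrm{KL}(q\,\|\,p).$$

Here $Y$ is the completion of $u$ generated by $q$, and $K_q$ compares the distributions of complete responses. The leakage $L_q(u)$ is defined even if $q$ would never generate $u$.

**Definition 1 (Robustness).** A model is *$b$-robust* if $L_q(u)\le b$ for every prompt and every prefill $u$.

This covers attackers with full knowledge of the model and unlimited computation.

## 4 Methodology

### 4.1 Worst-Case Multi-Objective Unlearning

Let $D_{\rm fg},D_{\rm rt},D_{\rm nbr}$ be given distributions on a set of $N$ prompts. Their supports may overlap. The objectives are

$$f_{\rm fg}=\mathbb E_{D_{\rm fg}}L_q(\emptyset),\quad f_{\rm rt}=\mathbb E_{D_{\rm rt}}K_q,\quad f_{\rm nbr}=\mathbb E_{D_{\rm nbr}}K_q,\quad f_{\rm rob}=\sup_{x,u}L_q(u).$$

In contrast to CLEAR's training losses, these measure leakage directly, sum the KL divergence over the response, and take the worst prefill. Given a preference $\lambda$ in the simplex and tolerances $\delta_i$, we solve

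$$\min_q\ \max_i\lambda_if_i(q)\quad\text{s.t.}\quad f_i(q)\le\delta_i,\quad i\in\{{\rm fg,rt,nbr,rob}\}.\tag{1}$$

The minimum ranges over all models, so it is at least as good as the optimum of any architecture.

### 4.2 A Price for Leakage

Fix a prompt and a budget $b\in(0,1]$. For a *price* $\mu\ge0$, put $Z(y,\mu)=e^{b\mu}$ on complete responses. For incomplete $u$, define

$$A(u,\mu)=\sum_a p(a\mid u)\,e^{-\mu c(u,a)}Z(ua,\mu),\qquad Z(u,\mu)=\min_{\nu\ge\mu}A(u,\nu).\tag{2}$$

The *index* $\beta(u)$ is the unique minimizer of $A(u,\cdot)$ on $[0,\infty)$. The *ratchet model* with initial price $\mu_0$ is

$$m(u)=\max\Big\{\mu_0,\max_{v\preceq u}\beta(v)\Big\},\qquad q^{b,\mu_0}(a\mid u)=\frac{p(a\mid u)\,e^{-m(u)c(u,a)}Z(ua,m(u))}{A(u,m(u))},\tag{3}$$

where $v\preceq u$ ranges over the prefixes of $u$, including $u$ itself. For $\mu_0=\infty$, it is $p$ conditioned, after every prefix, on no further leakage.

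### 4.3 The Proposed RATCHET Algorithm

> **Algorithm 1: RATCHET.**
>
> **Setup.** Select $b\le\delta_{\rm rob}$ and the initial prices by the search in Appendix A.3. Use $\mu_0=0$ on all other prompts.
>
> **To produce a token after $(x,u)$:**
> 1. Estimate $\beta(v)$ for every $v\preceq u$, and hence $m(u)$, using Theorem 2.
> 2. Estimate the distribution (3) in the same way.
> 3. Output $\bot$ with a small fixed probability. Otherwise, sample from the estimate.

Each call uses fresh randomness and retains no state. Thus Algorithm 1 defines a model in the sense of Section 3, and it is never told who wrote $u$.

## 5 Theoretical Analysis

Running times count oracle calls, random draws, and elementary real operations. All proofs are in Appendix A.

### 5.1 The Pareto Front

**Theorem 1.** *For $b\in(0,1]$ and finite $\mu_0\ge0$, the model $q^{b,\mu_0}$ is $b$-robust. Its response distribution uniquely minimizes $K_q+\mu_0L_q(\emptyset)$ among $b$-robust models, and the minimum is $b\mu_0-\log Z(\emptyset,\mu_0)$.*

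*Moreover, for every $b$-robust model $q'$ there are prices $\mu_0(x)\in[0,\infty]$ whose ratchet model $q$ satisfies $K_q\le K_{q'}$ and $L_q(\emptyset)\le L_{q'}(\emptyset)$ on every prompt. Hence ratchet models attain the entire Pareto front.*

When expected future leakage would exceed $b$, the optimal model raises its price just enough to restore the bound. It never lowers the price again within that response.

### 5.2 Optimal Stopping

**Definition 2 (Stopping Problem).** A *stopping problem of size $S\ge2$* consists of a sub-Markov kernel $P$ on an arbitrary state space, a stopping cost $g\ge0$, and a running cost $r\ge0$. We require $P1\le1-1/S$. The missing mass is *death*, after which nothing is paid. We also require that the value

$$J(x)=\inf_\tau\mathbb E_x\Big[\sum_{t<\tau}r(X_t)+g(X_\tau)\Big]$$

lies in $[0,1]$. An algorithm can sample transitions, and can draw unbiased estimates of $g(x)$ and $r(x)$ with second moment at most $S^2$.

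The value is the unique bounded solution of $J=\min\{g,r+PJ\}$. Independent auxiliary randomness in the stopping rule does not change it.

**Theorem 2.** *For $\varepsilon\le1/12$, the value $J(x)$ of any stopping problem of size $S$ can be estimated within $\varepsilon$, with probability at least $1-\varepsilon$, in expected time*

$$S^6\,\varepsilon^{-O(\log\log(1/\varepsilon))}.$$

A state may be an entire history. A problem with horizon $T$ and payoffs in $[0,1]$ fits Definition 2 after adding a death probability $\varepsilon/T$ per step, which changes its value by at most $\varepsilon$.

### 5.3 Theoretical Results

**Theorem 3 (Global Optimality of RATCHET).** *Suppose (1) is feasible, $\delta_{\rm rob}\in(0,1]$, and $\varepsilon\le1/12$. Let*

$$M=\frac{N\,T\,|\Sigma|}{p_0\,\delta_{\rm rob}\,\varepsilon}.$$

*The setup of Algorithm 1, and each generated token, take expected time $M^{O(\log\log M)}$. The resulting model $\hat q$ has the following properties.*

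1. *It always satisfies $L_{\hat q}(u)\le\delta_{\rm rob}$ for every prompt and every prefill.*
2. *With probability at least $1-\varepsilon$ over the setup, it meets the other three constraints within $\varepsilon$, and its Chebyshev value exceeds the global optimum of (1) by at most $\varepsilon$.*

The theorem needs no constraint qualification, mixing assumption, or learned value function. The next result shows that the changing price and the dependence on $p_0$ are both necessary.

**Proposition 4.**

*(i) For every $\eta\in(0,0.1]$, there is an instance with a $\frac12$-robust model of divergence at most $\eta$, on which every $\frac12$-robust fixed tilt $q\propto pe^{-\mu h}$, $\mu\in[0,\infty]$, has divergence at least $0.3$.*

*(ii) Any decoder that is $\frac14$-robust and within $1$ of the least possible divergence needs $\Omega(p_0^{-1/4})$ expected queries per response on some instances with $T=O(\log(1/p_0))$.*

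*(iii) Deciding whether a given model is $\frac12$-robust needs $\Omega(2^T)$ queries, even when $p_0=\frac14$.*

By (iii) and Theorem 3, enforcing robustness at nearly optimal cost is far easier than testing for it.

## 6 Conclusion

We determined the optimal trade-off among forgetting, retention, neighboring-domain retention, and worst-case prefill robustness. We also showed how to attain any point on it, up to $\varepsilon$, in almost polynomial time. Whether the $\log\log$ factor in Theorems 2 and 3 can be removed remains open.

## Limitations

The decoder uses the base model and the leakage score at inference time, and it does not erase information from weights. The guarantee bounds expected leakage in one response, as measured by $h$. Leakage can accumulate over repeated calls. The constants in the exponent are large, and we make no empirical claims.

## References

Y. Alkhatib, Y. Xiao, and W. P. Tay. 2026. Risk-aware output control should be the focus of machine unlearning. arXiv:2610.35052.

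Anonymous. n.d. CLEAR: Multi-objective LLM unlearning with provable performance guarantees. ACL submission.

P. Bank and N. El Karoui. 2004. A stochastic representation theorem with applications to optimization and obstacle problems. *Annals of Probability*, 32.

P. Dupuis and H. Wang. 2002. Optimal stopping with random intervention times. *Advances in Applied Probability*, 34.

D. A. Goldberg and Y. Chen. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

I. Karatzas and S. E. Shreve. 1984. Connections between optimal stopping and singular stochastic control I. *SIAM Journal on Control and Optimization*, 22.

M. Kearns, Y. Mansour, and A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

T. Korbak, E. Perez, and C. Buckley. 2022. RL with KL penalties is better viewed as Bayesian inference. In *Findings of EMNLP*.

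A. Marcet and R. Marimon. 2019. Recursive contracts. *Econometrica*, 87.

S. Mudgal et al. 2024. Controlled decoding from language models. In *ICML*.

A. Y. Ng, D. Harada, and S. Russell. 1999. Policy invariance under reward transformations. In *ICML*.

X. Qi et al. 2025. Safety alignment should be made more than just a few tokens deep. In *ICLR*.

H. Reisizadeh, J. Ruan, S. Liu, and M. Hong. 2026. Do LLMs really forget? Hidden-state leakage in model unlearning and how to fix it. arXiv:2609.36612.

A. Sidford, M. Wang, X. Wu, and Y. Ye. 2018. Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*.

Y. Syed and G. Wang. 2023. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *ICML*.

J. Thomas and T. Worrall. 1988. Self-enforcing wage contracts. *Review of Economic Studies*, 55.

H. Zhang, Y. Cheng, and V. Conitzer. 2022. Efficient algorithms for planning with participation constraints. In *EC*.

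Y. Zhong, S. Liu, and Z. Zhu. 2026. Harmonizing multi-objective LLM unlearning via unified domain representation and bidirectional logit distillation. arXiv:2604.15482.

# Appendix

## A Additional Theoretical Details

### A.1 Proof of Theorem 1

Primes on $A$ and $Z$ denote derivatives in the price.

**Step $\mathfrak A$ (Regularity).** We show by backward induction that, for incomplete $u$, the functions $A(u,\cdot)$ and $Z(u,\cdot)$ are log-convex and continuously differentiable, and that

$$p_0e^{b\mu}\le Z\le A\le e^{b\mu},\qquad Z'=(A')_+,\qquad 0\le Z'\le bZ.\tag{4}$$

By the induction hypothesis and the definition on complete responses, $A$ is a sum of log-convex $C^1$ functions. Since $c\ge0$, we have $A\le e^{b\mu}$ and $A'\le bA$. The term $a=\bot$ equals $p(\bot\mid u)e^{b\mu}$. Hence $A\ge p_0e^{b\mu}$, and $A$ is $p_0b^2$-strongly convex.

It follows that $\beta(u)$ is unique and that $Z(u,\mu)=A(u,\max\{\mu,\beta(u)\})$. If $\beta(u)>0$, then $A'(u,\beta(u))=0$. These facts give the claims for $Z$. Finally, $p_0e^{b\beta(u)}\le A(u,\beta(u))\le A(u,0)\le1$, so

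$$\beta(u)\le\bar\mu:=\kappa/b.\tag{5}$$

**Step $\mathfrak B$ (Robustness).** Let $q=q^{b,\mu_0}$. We claim that

$$L_q(u)=b-\frac{A'(u,m(u))}{A(u,m(u))}.\tag{6}$$

For an incomplete child $ua$, we have $Z(ua,m(u))=A(ua,m(ua))$, and likewise for the derivatives. By induction,

$$L_q(ua)=b-\frac{Z'(ua,m(u))}{Z(ua,m(u))}.$$

This also holds for complete $ua$, where both sides vanish. Differentiating (2) at $m(u)$ now gives

$$\frac{A'}{A}=\sum_aq(a\mid u)\big(b-c(u,a)-L_q(ua)\big)=b-L_q(u),$$

which is (6). Since $m(u)\ge\beta(u)$, we obtain $L_q(u)\le b$. Equality holds whenever the price strictly increases at $u$.

**Step $\mathfrak C$ (Optimality).** Let $u_0,\dots,u_\ell=y$ be the prefixes of a complete response. Put $m_t=m(u_t)$ for $t<\ell$, and $m_{-1}=\mu_0$. Since $A(u_t,m_t)=Z(u_t,m_{t-1})$, the product of the ratios in (3) telescopes:

$$\log\frac{q(y)}{p(y)}=bm_{\ell-1}-\sum_{t<\ell}m_t\big(h(u_{t+1})-h(u_t)\big)-\log Z(\emptyset,\mu_0).$$

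Sum by parts and take the expectation under any model $q'$ with $K_{q'}<\infty$. This gives

$$K_{q'}+\mu_0L_{q'}(\emptyset)=b\mu_0-\log Z(\emptyset,\mu_0)+\mathrm{KL}(q'\|q)+\mathbb E_{q'}\sum_{t<\ell}(m_t-m_{t-1})\big(b-L_{q'}(u_t)\big).$$

The last two terms are nonnegative when $q'$ is $b$-robust. By Step $\mathfrak B$, both vanish for $q'=q$. This proves optimality and uniqueness.

**Step $\mathfrak D$ (The Whole Front).** Write $K(\mu)$ and $L(\mu)$ for the divergence and initial leakage of $q^{b,\mu}$. They are continuous in $\mu$, and (4) gives

$$K(\mu)+\mu L(\mu)\le\kappa.\tag{7}$$

Let $q'$ be $b$-robust. If $L_{q'}(\emptyset)\ge L(0)$, take $\mu_0=0$. If $0<L_{q'}(\emptyset)<L(0)$, then (7) and continuity give $\mu_0$ with $L(\mu_0)=L_{q'}(\emptyset)$. In both cases, Step $\mathfrak C$ yields $K(\mu_0)\le K_{q'}$. If $L_{q'}(\emptyset)=0$, take $\mu_0=\infty$, because conditioning on $\{h=0\}$ minimizes the divergence among distributions supported there. ∎

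### A.2 Proof of Theorem 2

We prove a stronger statement that supports induction. An *$\varepsilon$-solver* takes a state $x$ and returns a random number of variance at most $1$. Its mean $W(x)$ must satisfy, at all states,

$$|W-J|\le\varepsilon,\qquad W\le r+PW.\tag{8}$$

The second inequality holds exactly. Let $F(S,\varepsilon)\ge1$ denote an achievable bound on the expected time of such a solver, uniform over all problems of size $S$ and all states.

Calls use independent randomness. Since the time bounds are uniform, expected times multiply when one procedure simulates the oracles of another. Below, $C$ denotes an absolute constant, and $\varepsilon\le1/4$.

**Lemma 5 (Base Case).** *$F(S,\varepsilon)$ is finite.*

*Proof.* Start with $\hat J_0=0$. To compute $\hat J_{d+1}(x)$, average $n$ samples of $g(x)$, and average $n$ independent samples of $r(x)+\hat J_d(X_1)$, with $\hat J_d=0$ at death. Take the minimum of the two averages and clip it to $[0,1]$.

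The worst-case mean absolute error satisfies $e_{d+1}\le(1-1/S)e_d+O(S/\sqrt n)$. Thus, for any $\xi>0$, suitable $d$ and $n$ give a mean $W_0$ within $\xi$ of $J$. Then $W_0\le r+PW_0+2\xi$. Since $P1\le1-1/S$, the function $W=W_0-2\xi S$ satisfies the second inequality in (8). Take $\xi=\varepsilon/(1+2S)$. ∎

**Lemma 6 (Squaring the Error).** *One can achieve*

$$F(S,2\varepsilon^2)\le C\,F(S,\varepsilon)\,F(CS/\varepsilon,\varepsilon).$$

*Proof.* Let $W_1$ be the mean of an $\varepsilon$-solver. Define

$$J_2=\frac{J-W_1+\varepsilon}{2\varepsilon},\qquad g_2=\frac{g-W_1+\varepsilon}{2\varepsilon},\qquad r_2=\frac{r+PW_1-W_1+\varepsilon(1-P1)}{2\varepsilon}.$$

Substitution gives $J_2=\min\{g_2,r_2+PJ_2\}$. By (8), we have $J_2\in[0,1]$, $g_2\ge0$, and $r_2\ge0$.

Unbiased estimates of $g_2$ and $r_2$ require a constant number of oracle calls and at most two solver calls. Their second moments are at most $(CS/\varepsilon)^2$. Hence $(P,g_2,r_2)$ is a stopping problem of size $CS/\varepsilon$.

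Let $W_2$ be the mean of an $\varepsilon$-solver for it, and put $W=W_1-\varepsilon+2\varepsilon W_2$. Then $|W-J|\le2\varepsilon^2$, and $W_2\le r_2+PW_2$ rearranges to $W\le r+PW$. Averaging two independent estimates of $W$ gives variance at most $1$. ∎

**Lemma 7 (Shortening the Horizon).** *One can achieve*

$$F(S,3\varepsilon)\le CS^6\varepsilon^{-3}F(\varepsilon^{-C},\varepsilon).$$

*Proof.* Let $k=\lceil8/\varepsilon\rceil$. The idea is that passing up a stopping opportunity costs little unless it is likely to be the last one that good. Such opportunities are few, and simulation can detect them.

**Step $\mathfrak A$ (Observable Stopping Costs).** Replacing $g$ and $r$ by $\min\{g,1\}$ and $\min\{r,1\}$ does not change $J$, because $J\le1$. An average of $k^2S^4$ samples, clipped to $[0,1]$, estimates either clipped cost with mean absolute error at most $1/(kS)$.

Whenever the chain enters a state, attach to it such an estimate of the stopping cost, rounded to a multiple of $1/k$. Use this as the new stopping cost. As the new running cost, use the mean of the clipped estimate of $r$.

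A run visits at most $S$ states in expectation. The expected cost of any rule therefore changes by at most $3/k$: the two estimation errors and the rounding each contribute $1/k$.

Suppose $V$ satisfies (8) for the new problem with error $\eta$. Average $V$ over the attached estimate and subtract $1/k$. The result has error at most $\eta+4/k$ for the original problem. It also satisfies the original Bellman inequality. Indeed, the subtraction creates slack $(1-P1)/k\ge1/(kS)$, which covers the change in running cost.

It therefore suffices to achieve $\eta=2\varepsilon+4/k$ for the new problem. We reuse the names $P,g,r,J$ for it. Now $g\in\{0,1/k,\dots,1\}$ is observed exactly, and samples of $r$ lie in $[0,1]$.

**Step $\mathfrak B$ (Last Chances).** Run the chain until death. At each time $t$, independently ring an *alarm* with probability $r(X_t)$. Let $\sigma_t$ be the first time $s>t$ at which the chain is dead or $g(X_s)\le g(X_t)$. Call $t$ a *last chance* if an alarm rings in $[t,\sigma_t)$. Let $\alpha(x)$ be the probability of this event given $X_t=x$. In particular, $\alpha\ge r$.

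Starting from $x$, continue until $\sigma_0$ or one step after the first alarm, whichever comes first. The expected running cost equals the probability of an alarm before $\sigma_0$, which is $\alpha(x)$. The expected stopping cost is at most $g(x)+\alpha(x)$. Thus $r+PJ\le g+2\alpha$. Consequently, the loss from continuing, $\Delta=r+PJ-J$, satisfies

$$0\le\Delta\le2\alpha,\qquad \Delta=0\ \text{ wherever }J<g.\tag{9}$$

If $t<t'$ are last chances and no alarm rings in $[t,t')$, then $g(X_{t'})>g(X_t)$. Each stretch between alarms therefore contains at most $k+1$ last chances.

Let $\tau$ be any stopping time, possibly randomized, that does not observe these alarms. The number of stretches meeting $[0,\tau]$ is at most one plus the number of alarms before $\tau$. Since $\{t\le\tau\}$ is determined before time $t$, taking expectations gives

$$\mathbb E\sum_{t\le\tau}\alpha(X_t)\le(k+1)\Big(1+\mathbb E\sum_{t<\tau}r(X_t)\Big).\tag{10}$$

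**Step $\mathfrak C$ (Stopping Only at Marks).** At each visited state, make $k$ independent trial runs. *Mark* the state if its starting time is a last chance in at least one trial. The marking probability $\pi=1-(1-\alpha)^k$ satisfies

$$\pi\le k\alpha,\qquad (1-\pi)\alpha\le\pi/k.\tag{11}$$

The second inequality follows from $\pi\ge k\alpha(1-\alpha)^{k-1}$.

Put $\rho=1/(k^2(k+1))$. Consider a modified game in which stopping is allowed only at marked states. After the player continues from a marked state and pays $r$, the game ends with probability $\rho$, at terminal cost $-1$. Call this event a *bonus*. Let $J^\circ(x)$ be the value before the mark at $x$ is drawn. We claim that

$$|J^\circ-J|\le4/k.\tag{12}$$

For the upper bound, stop at the first marked state with $J=g$. Without bonuses, this rule costs $J+\mathbb E\sum_{t<\tau}\Delta(X_t)$. At a state with $J=g$, its expected loss is $(1-\pi)\Delta\le2\pi/k$, by (9) and (11), and it stops with probability $\pi$. It stops at most once, so the total loss is at most $2/k$. Bonuses only lower the cost.

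For the lower bound, fix any rule in the modified game. Let $B$ be its probability of a bonus, and let $R$ be its expected cost excluding the terminal $-1$. Stopping one step after a bonus gives a rule for the unmodified problem, so $J\le R+B$. By (10) and (11),

$$B\le\rho k(k+1)(1+R)=(1+R)/k.$$

If $R\le1$, the modified cost is $R-B\ge J-2B\ge J-4/k$. If $R>1$, it is at least $1-2/k\ge J-2/k$. This proves (12).

**Step $\mathfrak D$ (The Smaller Problem).** From a state $x$, run until the first marked state, which may be $x$ itself, or until death. Let $U$ be the sum of the running-cost samples at the unmarked states visited. Since $(1-\pi)r\le\pi/k$, we have $\mathbb EU\le1/k$ from every state. Expanding the square and conditioning on the earlier term gives $\mathbb EU^2\le1/k+2/k^2$.

For a bounded function $\phi$, taken to be zero at death, define

$$H\phi(x)=\mathbb E_x\big[U+\phi(\text{first marked state})\big].$$

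Then $H\phi=\pi\phi+(1-\pi)(r+PH\phi)$.

Let $P_*$ be the kernel that dies with probability $\rho$, and otherwise makes one transition and runs to the first mark. Set $r_*=r-\rho+(1-\rho)PH0$. Then

$$r_*+P_*\phi=r-\rho+(1-\rho)PH\phi.\tag{13}$$

The value $J_*$ of the modified game at a marked state satisfies $J_*=\min\{g,r_*+P_*J_*\}$ and $J^\circ=HJ_*$. By (12) and (13), $-5/k\le J_*\le1$.

Consequently, $(J_*+1)/2\in[0,1]$ is the value of the problem with kernel $P_*$, stopping cost $(g+1)/2$, and running cost $(r_*+1-P_*1)/2$. This running cost is nonnegative because $1-P_*1\ge\rho$. Its natural unbiased estimate has bounded second moment. The problem therefore has size $O(k^3)\le\varepsilon^{-C}$, independently of $S$.

Apply an $\varepsilon$-solver to it and undo the rescaling. We obtain a mean $W_*$ with

$$|W_*-J_*|\le2\varepsilon,\qquad W_*\le r_*+P_*W_*.$$

Put $V=HW_*$. By (12), $|V-J|\le2\varepsilon+4/k$, and in particular $V\ge-1$. By (13),

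$$W_*\le r+PV-\rho(1+PV)\le r+PV.$$

Since $V=\pi W_*+(1-\pi)(r+PV)$, it follows that $V\le r+PV$, as required.

One run to a mark and one solver call estimate $V$ with bounded second moment. Averaging a constant number of complete estimates gives variance at most $1$.

Each oracle call for the smaller problem visits $O(S)$ states in expectation. Each of these needs $k$ trial runs of expected length $O(S)$, and each step needs $O(k^2S^4)$ original samples. The overhead is $O(k^3S^6)$. ∎

*Proof of Theorem 2.* Write the bounds in the form $F(S,\varepsilon)\le S^6\Phi(\varepsilon)$ for all $S$. Lemmas 5 and 7 give a finite $\Phi(1/12)$. Apply Lemma 7 at accuracy $2\varepsilon^2$, and then apply Lemma 6 to the smaller problem. All sizes that arise are polynomial in $1/\varepsilon$, so

$$\Phi(6\varepsilon^2)\le\varepsilon^{-C}\,\Phi(\varepsilon)^2.$$

Let $\varepsilon_j=2^{-2^j}/6$, so that $\varepsilon_0=1/12$ and $\varepsilon_{j+1}=6\varepsilon_j^2$. Then

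$$\log\Phi(\varepsilon_{j+1})\le2\log\Phi(\varepsilon_j)+C2^j,$$

and hence $\log\Phi(\varepsilon_j)=O((j+1)2^j)$. The first $j$ with $\varepsilon_j\le\varepsilon/2$ has $2^j=O(\log(1/\varepsilon))$. Average $\lceil4\varepsilon^{-3}\rceil$ outputs of that solver and apply Chebyshev's inequality. ∎

### A.3 Proof of Theorem 3

All budgets below satisfy $1/b\le M^{O(1)}$. Call a quantity *computable* if, for every fixed $s$, it can be estimated within $M^{-s}$, with failure probability at most $M^{-s}$, in expected time $M^{O(\log\log M)}$. All bounds are uniform over prompts and prefixes.

**Step $\mathfrak A$ (Large Prices).** By (5), for $\mu\ge\bar\mu$ we have $Z=A$ at every incomplete prefix. Hence

$$e^{-b\mu}Z(u,\mu)=\mathbb E_p\big[e^{-\mu(h(Y)-h(u))}\mid u\big].\tag{14}$$

This is computable by sampling from $p$. In particular, one completion gives an unbiased estimate of $Z(u,\bar\mu)$ in $[0,1/p_0]$.

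**Step $\mathfrak B$ (All Other Prices Form One Stopping Problem).** Let $0<\mu\le\bar\mu$, and write $c=c(u,a)$ with $a\sim p(\cdot\mid u)$. Combine $Z'=(A')_+$ with $Z(ua,\mu)=Z(ua,\bar\mu)-\int_\mu^{\bar\mu}Z'(ua,\nu)\,d\nu$. For incomplete $u$, this gives

$$Z'(u,\mu)=\Big(\mathbb E_a\,e^{-\mu c}\Big[Z'(ua,\mu)+c\int_\mu^{\bar\mu}Z'(ua,\nu)\,d\nu-cZ(ua,\bar\mu)\Big]\Big)_+.\tag{15}$$

Multiplication by $\mu^2$ turns the coefficients of $Z'$ into transition probabilities. To see this, set

$$\Gamma=b\bar\mu^2/p_0,\qquad G(u,\mu)=\mu^2Z'(u,\mu)/\Gamma.$$

By (4), $G\in[0,1]$. Define a kernel $P$ on pairs $(u,\mu)$ by drawing $a\sim p(\cdot\mid u)$ and proceeding as follows:

- With probability $e^{-\mu c}$, move to $(ua,\mu)$.
- With probability $\mu ce^{-\mu c}$, draw $\nu$ with density $\mu/\nu^2$ on $(\mu,\infty)$, and move to $(ua,\nu)$ if $\nu\le\bar\mu$.
- In all other cases, die.

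These are valid probabilities because $(1+z)e^{-z}\le1$ for $z\ge0$. Equation (15) becomes

$$G=(PG-d)_+,\qquad d(u,\mu)=\frac{\mu^2}{\Gamma}\,\mathbb E_a\big[ce^{-\mu c}Z(ua,\bar\mu)\big].$$

By Step $\mathfrak A$, $d$ has an unbiased estimate in $[0,1/b]$. Thus $J=1-G$ satisfies

$$J=\min\{1,\ r+PJ\},\qquad r=d+1-P1\ge0.$$

At complete responses, set $P=0$, $r=1$, and $g=1-\mu^2be^{b\mu}/\Gamma$. Elsewhere, set $g=1$.

There are at most $T$ surviving transitions. Multiplying $P$ by $1-\xi/T$, with the costs unchanged, therefore changes $J$ by at most $\xi$. The result is a stopping problem of size $O(T/\xi+1/b)$, whose oracles take polynomial time. By Theorem 2, $Z'(u,\mu)$ is computable whenever $M^{-O(1)}\le\mu\le\bar\mu$.

**Step $\mathfrak C$ (Sampling a Token).** On $[0,\bar\mu]$, the function $Z'$ is monotone and bounded by $b/p_0$. Riemann sums on a polynomial-size grid, together with (14), show that $e^{-b\mu}Z(u,\mu)$ is computable for all $\mu\ge0$.

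Summing over tokens computes $A'$ at the positive grid points. Since $A$ is $p_0b^2$-strongly convex, the first grid point at which the estimate of $A'$ is nonnegative approximates $\beta(u)$. We use $\bar\mu$ if there is no such point. Hence $m(u)$ is computable.

By (4), the logarithm of each nonzero weight $p(a\mid u)e^{-\mu c}Z(ua,\mu)$ is $1$-Lipschitz in $\mu$. A price error $\xi$ therefore changes each probability in (3) by a factor of at most $e^{2\xi}$.

Clip the estimates of $e^{-b\mu}Z$ to $[p_0,1]$, and use the exact value $1$ for the child $u\bot$. The estimated weights are then at most $p(a\mid u)$, and their sum is at least $p_0$. Now average over the internal randomness, including failures. For any inverse polynomial $\xi$, we obtain a model $\tilde q$ such that, at every prefix,

$$\mathrm{TV}\big(\tilde q(\cdot\mid u),q^{b,\mu_0}(\cdot\mid u)\big)\le\xi,\qquad\tilde q(\cdot\mid u)\le p(\cdot\mid u)/p_0.$$

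This is a deterministic statement about the token distributions, so no union bound over prefills is needed.

**Step $\mathfrak D$ (Exact Robustness).** We first record a stability bound. Suppose two models have next-token probabilities at most $p/p_0$, and their next-token distributions are within total variation $\eta\le1$ at every prefix. Then

$$|L_q(u)-L_{q'}(u)|\le T\eta,\qquad |K_q-K_{q'}|=O\big(T^2(1+\kappa)\sqrt\eta\big).\tag{16}$$

The first inequality follows by coupling. For the second, integrating the derivative of $z\log z$ gives

$$|z\log z-z'\log z'|\le(1+\kappa)|z-z'|+2\sqrt{|z-z'|}\qquad(0\le z,z'\le1/p_0).$$

Thus the next-token divergences differ by $O((1+\kappa)\sqrt\eta)$. Each lies in $[0,\kappa]$, so the chain rule and the same coupling prove (16).

Let $\hat q$ output $\bot$ with probability $\theta=T\xi/b$, and otherwise follow $\tilde q$. Leakage increments are nonnegative, so backward induction gives

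$$L_{\hat q}(u)\le(1-\theta)L_{\tilde q}(u)\le(1-\theta)(b+T\xi)=b(1-\theta^2)\le b.$$

This proves assertion 1. Put $\gamma=\varepsilon/10$. The model $\hat q$ is also bounded by $p/p_0$. By (16), a sufficiently small inverse polynomial $\xi$ keeps its divergence and initial leakage within $\gamma$ of those of $q^{b,\mu_0}$.

**Step $\mathfrak E$ (Selecting the Parameters).** Let $b$ range over $\min\{j\gamma,\delta_{\rm rob}\}$ for $1\le j\le\lceil1/\gamma\rceil$. Let each initial price range over a grid of $[0,\kappa/\gamma]$. By Step $\mathfrak C$ and (16), a polynomial-size grid ensures that $K(\mu)$ and $L(\mu)$ vary by at most $\gamma$ within each cell.

At each grid point, $L(\mu)$ is computable by sampling responses. By Theorem 1, so is $K(\mu)=b\mu-\log Z(\emptyset,\mu)-\mu L(\mu)$. Estimate each prompt's weighted contribution to $(f_{\rm fg},f_{\rm rt},f_{\rm nbr})$ and round it to multiples of $\gamma/N$. With probability at least $1-\varepsilon$, every rounded contribution has error at most $\gamma/N$.

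By (7), the partial sums take polynomially many values. Dynamic programming over the prompts therefore lists all attainable triples for each $b$, together with prices attaining them. Among the triples that meet the three constraints within $3\gamma$, select the one with the least Chebyshev value, using $b$ in place of $f_{\rm rob}$. If there is none, select any candidate.

To analyze this choice, let $q'$ be feasible for (1). Some listed budget satisfies $f_{\rm rob}(q')\le b\le f_{\rm rob}(q')+\gamma$. On each prompt, take the price from Step $\mathfrak D$ of Appendix A.1 if it can be chosen in $[0,\kappa/\gamma]$. Otherwise, take $\mu=\kappa/\gamma$. In that case $L_{q'}(\emptyset)<L(\mu)\le\gamma$ by continuity and (7), and Theorem 1 gives $K(\mu)\le K_{q'}$.

After rounding these prices to the grid, each of the three objectives is at most $f_i(q')+2\gamma$, and its estimate is at most $f_i(q')+3\gamma$. This candidate is therefore eligible. The selected ratchet model meets the constraints within $4\gamma$, and its Chebyshev value exceeds that of $q'$ by at most $4\gamma$. Step $\mathfrak D$ adds at most $\gamma$. This proves assertion 2. ∎

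### A.4 Proof of Proposition 4

In each example, $h$ indicates whether a token $\mathtt A$ has appeared.

**(i)** Let $T=2$. The first token is $\bot$, $\mathtt A$, or $\mathtt B$, with probabilities $1/2$, $1/2-\eta$, and $\eta$. After $\mathtt A$, the model stops. After $\mathtt B$, it emits $\mathtt A$ with probability $0.9$ and otherwise stops. Changing $0.9$ to $0.5$ gives a $\frac12$-robust model with divergence $\eta\log(5/3)\le\eta$.

A fixed tilt is robust after $\mathtt B$ only if $e^{-\mu}\le1/9$. Its overall leakage probability is then at most $0.1$, while that of $p$ is at least $0.49$. By Pinsker's inequality, its divergence is at least $2(0.39)^2>0.3$.

**(ii)** Let $T=n+1$ and $p_0=16^{-n}$, and hide a uniformly random $s\in\{0,1\}^n$. At each of the first $n$ positions, $p$ stops with probability $p_0$ and otherwise emits a fair bit. After $s$, it stops. After any other $n$-bit string, it emits $\mathtt A$ with probability $1-p_0$ and otherwise stops.

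The model that generates $s\bot$ and refuses elsewhere is $0$-robust, with divergence at most $n\log2+1$. Now suppose a $\frac14$-robust model generates $s\bot$ with probability at most $1/4$. It must put mass at least $1/2$ on the other leak-free responses, whose total $p$-mass is at most $(n+1)p_0$. Its divergence is therefore at least

$$\tfrac12\log\frac{16^n}{n+1}-\log2=2n\log2-O(\log n).$$

For large $n$, a nearly optimal decoder must thus generate $s$ with probability above $1/4$. Queries away from $s$ reveal only that they have missed it, so this takes $\Omega(2^n)=\Omega(p_0^{-1/4})$ expected queries.

**(iii)** Take a model that, at each of the first $T-1$ positions, stops with probability $1/4$ and otherwise emits a fair bit. At the last position it stops. This model is $0$-robust. Alter it after one hidden string in $\{0,1\}^{T-1}$, so that it emits $\mathtt A$ there with probability $3/4$. The altered model is not $\frac12$-robust. Distinguishing the two with constant advantage requires querying the hidden string, which takes $\Omega(2^T)$ queries. ∎
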